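# On the Limits of the Constant-or-Linear Dichotomy for Cache Timing Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leak ratio of two cache algorithms compares how many different miss counts they can produce on a program with $l$ memory accesses. Cañones, Köpf and Reineke proved that, under finite control, this ratio is either bounded or linear in $l$.

We establish three limits on strengthening this dichotomy. They concern deterministic algorithms with $n$ cache lines and $s$ control states whose evictions do not depend on addresses.

First, once $s$ exceeds a fixed polynomial in $n$, the smallest slope of a linear leak ratio is $1/(s^2n!)$, up to a factor $e^{O(\sqrt n)}$. Second, with polynomially many control states, a bounded leak ratio can be at least $(1-1/n)l$ for all $l$ from $n^3$ to $2^{n/2}$. Third, for algorithms given by their transition tables, deciding which case holds is PSPACE-complete. It remains hard under the promise that the ratio is either bounded or eventually at least $(1-1/n)l$.

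## 1. Introduction

The running time of a program reveals how often it missed the cache, and this number may depend on secrets. How much is revealed depends on the cache algorithm. A designer who replaces one algorithm by another would therefore like to know how much the leakage can increase.

Cañones, Köpf and Reineke [1] formalized this question by the *leak ratio* $r_{P,Q}(l)$. This is the largest factor by which the number of observations under $P$ exceeds that under $Q$, over all programs with $l$ accesses. It always lies between $1$ and $l$. They proved that for algorithms with finite control it is in $\Theta(1)$ or in $\Theta(l)$. Their proof pumps a cycle in a finite quotient of the pairs of cache configurations.

The size of this quotient is factorial in the capacity, even if the control is small, because it records which lines of the two caches hold the same block. Neither algorithm can observe this correspondence directly. One may thus hope for an argument that avoids it, and that yields polynomial constants and an efficient test for the two cases.

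In this paper we show that such constants do not exist, and that such a test would imply $\mathrm{P}=\mathrm{PSPACE}$. We work in the setting in which the dichotomy is proved in [1], where evictions do not depend on addresses. For capacity $n$ and $s$ control states we obtain the following results.

- **Linear growth can be factorially slow.** Pumping guarantees a slope of at least $1/(s^2n!\,e^{2\sqrt n})$. For every $s$ above a fixed polynomial in $n$, we construct algorithms whose slope is positive and at most $n^{O(1)}/(s^2n!)$.
- **A bounded ratio can be exponentially large.** With polynomially many control states, the ratio can grow at almost the maximal rate up to length $2^{n/2}$ and still be bounded.
- **The two cases are hard to tell apart.** Given the transition tables, deciding whether the ratio is bounded is PSPACE-complete, even if the only alternative is almost maximal growth. The same reduction shows that relative miss competitiveness is PSPACE-hard to approximate.

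All three results come from one construction, which has three ingredients.

1. We use the correspondence between the lines of the two caches as a memory that stores a permutation. Each write makes the cache contents differ briefly, which lets the trace spare one cache a miss. We arrange for this miss to be repaid.
2. A cache cannot reject a trace that departs from the intended computation. We therefore let one algorithm audit the trace and, on detecting a departure, turn into a copy of the other. Two copies sort the permutation between them, so they can disagree only boundedly often.
3. A completed computation creates a difference of a single bit between the two controls. We amplify this bit into exponentially many misses, using a binary counter that no trace can run for longer than intended.

**Organization of the paper.** Section 2 fixes the model and Section 3 states the results. Section 4 develops the mechanism for writing the permutation, Section 5 gives the construction, and Section 6 derives the results from it. Section 7 discusses related work and Section 8 concludes.

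## 2. Preliminaries

We use the model of [1] with the two assumptions made in its Section 7. Let $B$ be an infinite set of memory blocks.

**Definition 2.1.** An *address-oblivious cache algorithm* of capacity $n$ has a finite set $S$ of control states, an initial state, and functions
$$
\mathit{tr}:S\times\{0,\dots,n-1\}\to S,\qquad \mathit{evict}:S\to S\times\{0,\dots,n-1\}.
$$
Its $n$ lines are initially empty. An access to a block held in some line is a *hit*, and $\mathit{tr}$ computes the next state from that line. Any other access is a *miss*, and $\mathit{evict}$ gives the next state and the line that receives the block.

An *$(n,s)$-pair* consists of two such algorithms $P,Q$, each with capacity $n$ and at most $s$ control states.

Write $P(t)$ for the number of misses of $P$ on a trace $t\in B^*$, and $P(T)=\{P(t)\mid t\in T\}$. For $l\ge1$ put
$$
r_{P,Q}(l)=\max_{\emptyset\ne T\subseteq B^l}\frac{|P(T)|}{|Q(T)|},
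\qquad
\Delta(l)=\max_{t\in B^l}|P(t)-Q(t)|.
$$
By [1, Corollary 6.2], every pair of algorithms satisfies
$$
\Delta(l)+1\ \le\ r_{P,Q}(l)\ \le\ 2\Delta(l)+1. \tag{2.1}
$$
We obtain all our bounds through $\Delta$, so they also hold for $r_{Q,P}$.

As in [1], we call $P$ *$c$-miss-competitive relative to $Q$* if $P(t)-c\,Q(t)$ is bounded from above over all traces.

The *gain* of a segment of a trace is the number of misses of $P$ on it minus that of $Q$. A single access is *neutral* if its gain is $0$ and *gaining* if its gain is $1$. A block is *fresh* if neither cache currently holds it.

## 3. Quantifying the Dichotomy

This section states our results, which are proved in Sections 4–6. The point of comparison is what the pumping argument of [1] gives when its constants are tracked.

**Proposition 3.1.** Let $N=s^2\,n!\,e^{2\sqrt n}$. Every $(n,s)$-pair satisfies either

- $r_{P,Q}(l)\le(4n+2)N$ for all $l$, or
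- $\liminf_{l\to\infty}r_{P,Q}(l)/l\ge1/N$.

Given the tables of $\mathit{tr}$ and $\mathit{evict}$, one can decide in polynomial space which case holds.

### 3.1. The Linear Case

Our first theorem shows that the slope $1/N$ is optimal up to a factor $e^{O(\sqrt n)}$.

**Theorem 3.2.** There is a constant $c$ such that, for all $n\ge6$ and $s\ge n^c$, some $(n,s)$-pair satisfies $r_{P,Q}(l)\in\Theta(l)$ and
$$
r_{P,Q}(l)\ \le\ 16n^2+\frac{n^c}{s^2\,n!}\cdot l\qquad\text{for all }l.
$$

In particular, the leak ratio of two algorithms of polynomial size can be polynomial in $n$ on all lengths up to $n!$ and still be unbounded.

### 3.2. The Constant Case

Short traces can also be misleading in the opposite direction. Recall that $r_{P,Q}(l)\le l$ always holds.

**Theorem 3.3.** There is a constant $c$ such that, for all sufficiently large $n$, some $(n,n^c)$-pair satisfies $r_{P,Q}(l)\in\Theta(1)$ and
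$$
r_{P,Q}(l)\ \ge\ (1-1/n)\,l\qquad\text{for all }n^3\le l\le2^{n/2}.
$$

### 3.3. Telling the Cases Apart

**Theorem 3.4.** It is PSPACE-complete to decide whether the leak ratio of an $(n,s)$-pair, given by its tables, is bounded. The problem remains PSPACE-hard under the promise that one of the following holds.

1. The leak ratio is bounded, and each algorithm is $1$-miss-competitive relative to the other.
2. We have $r_{P,Q}(l)\ge(1-1/n)\,l$ for all sufficiently large $l$, and $P$ is not $n$-miss-competitive relative to $Q$.

### 3.4. Discussion

1. The capacity is part of the input in Theorem 3.4. For fixed capacity the quotient has polynomial size, and the problem can be solved in polynomial time.
2. Our algorithms are built for the purpose. They limit what follows from finite control alone, and say nothing about particular policies such as LRU or FIFO.
3. The examples and the hardness result carry over to every larger class of algorithms, including those whose evictions depend on addresses. We claim Proposition 3.1 only for Definition 2.1.
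4. In the constant case the bounds do not match. For polynomial $s$, the largest value of a bounded leak ratio lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

## 4. Controlling the Placement of Blocks

We now describe a class of algorithms that proceed in rounds. Any two of them stay synchronized on *every* trace. Between rounds they hold the same blocks, though possibly in different lines.

### 4.1. Exchanges

Let $e,e'$ be distinct lines of a full cache and let $D\ge0$. The procedure $\mathrm{Exchange}(e,e',D)$ has three steps.

1. Wait for a miss and load the block into $e$.
2. Serve the next $D$ accesses, loading every missing block into $e$.
3. Let $a$ be whichever of $e,e'$ was hit or loaded more recently, and let $a'$ be the other. Wait for an access that is either a hit on $a'$ or a miss. If it is a miss, load the block into $a'$.

While waiting, the procedure ignores all other hits. It returns the pair $(a,a')$ and a *flag*, which is $1$ if the last access was a hit and $0$ otherwise. We call $D$ the *duration*. If $D=0$, then $(a,a')=(e,e')$.

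Suppose that $P$ and $Q$ hold the same set of blocks, and that they simultaneously start exchanges of the same duration on lines holding the same two blocks. We call this joint exchange *parallel* if their lines $e$ hold the same block, and *crossed* otherwise. Let $f_P,f_Q$ be the flags.

**Lemma 4.1.** A joint exchange has the following properties.

1. Both caches finish on the same access. Their lines $a$ then hold the same block, and so do their lines $a'$. No other line changes.
2. If it is parallel, all its accesses are neutral and $f_P=f_Q$.
3. Every prefix of it has gain at most $D+1$ in absolute value.
4. If $D=0$, its gain is $f_Q-f_P$. If it is moreover crossed, the flags are not both $1$.
5. If $D=0$, it can be completed by two neutral accesses with both flags $0$. If it is moreover parallel, it can also be completed by two neutral accesses with both flags $1$.
6. If it is crossed, it can be completed by $D$ gaining and two neutral accesses.

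*Proof.* Let $R$ be the set of blocks in the lines other than $e,e'$. It is the same in both caches and does not change. Step 1 ends simultaneously because the contents agree, and hence so does Step 2.

Let $b$ be the last block outside $R$ accessed in these two steps. All later accesses in these steps are hits in $R$, so each cache holds $b$ in its line $a$. In both caches, Step 3 therefore ends at the first access outside $R\cup\{b\}$, and leaves that block in $a'$. This proves (1).

In a parallel exchange the lines $e$ hold equal blocks throughout, as do the lines $e'$, which gives (2). In any exchange, only the accesses of Step 2 and the last access can be non-neutral. This gives (3) and the formula in (4).

In a crossed exchange, let $c$ be the block loaded in Step 1. The caches then hold $R\cup\{c,b_P\}$ and $R\cup\{c,b_Q\}$, where $b_P\ne b_Q$ are the blocks in their lines $e'$. No access hits both of these lines, which completes (4).

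For (5), access a fresh block, followed by another fresh block or by the common block in $e'$, respectively.

For (6), access a fresh block $c$, then the first $D$ terms of $b_Q,c,b_Q,c,\dots$, and then a fresh block. The $D$ middle accesses hit in $Q$. In $P$ they evict one another from $e$, so they all miss. ∎

**Example 4.2.** Let both caches hold $(\mathrm A,\mathrm B)$, and consider a crossed exchange of duration $0$ in which $P$ evicts $\mathrm A$ first. After an access to $\mathrm C$, they hold $(\mathrm C,\mathrm B)$ and $(\mathrm A,\mathrm C)$. An access to $\mathrm E$ then yields $(\mathrm C,\mathrm E)$ and $(\mathrm E,\mathrm C)$, so the correspondence between the lines has been transposed at gain $0$. Accessing $\mathrm A$ or $\mathrm B$ instead of $\mathrm E$ also transposes it, but at gain $1$ or $-1$.

### 4.2. Rounds

Divide the lines into two *signal lines*, two *scratch lines*, and $n-4$ *work lines*, which we number $1,\dots,n-4$. Fix a finite set $\Gamma$ of *commands* and a duration $D(\gamma)$ for each $\gamma\in\Gamma$.

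A *round algorithm* loads its first $n$ missing blocks into the $n$ lines in a fixed order. It maintains an ordering $(y_0,y_1)$ of the scratch lines, with a fixed initial value. Once the cache is full, it repeats the following round.

- **R1.** Wait for $\lceil\log_2|\Gamma|\rceil$ hits on signal lines. Read them as bits and decode them to a command $\gamma$ by a fixed surjection.
- **R2.** Wait for a hit on a work line $p_0$, and then for a hit on a different work line $p_1$. We say that $(p_0,p_1)$ is *selected*.
- **R3.** Choose a *work bit* $\omega$ and run $\mathrm{Exchange}(p_\omega,p_{1-\omega},0)$. Call its flag $f$.
- **R4.** Choose a *scratch bit* $\mu$ and run $\mathrm{Exchange}(y_\mu,y_{1-\mu},D(\gamma))$. Call its flag $g$, and replace $(y_0,y_1)$ by the returned pair.

During R1 and R2, missing blocks are loaded into $y_0$, and hits that are not awaited are ignored.

The choices are made by a *controller* with a finite state set $Z$. The work bit is a function of the controller's state, $\gamma$, $p_0$ and $p_1$. The scratch bit may also depend on $f$, and the next state may depend on all of these and on $g$.

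The result is an address-oblivious cache algorithm with
$$
O\bigl(|Z|\cdot|\Gamma|\cdot n^2\cdot(1+\max_\gamma D(\gamma))\bigr) \tag{4.1}
$$
control states. Indeed, besides the controller's state, it stores only the command bits read so far, the selected lines, the counter for Step 2, and a constant number of further bits.

**Lemma 4.3.** Let $P,Q$ be round algorithms that differ only in their controllers. On every trace they pass through R1–R4 simultaneously. Between rounds, corresponding signal lines hold the same block, as do the lines $y_0$ and the lines $y_1$. There is also a permutation $\pi$, initially the identity, such that work line $p$ of $P$ and work line $\pi(p)$ of $Q$ hold the same block. In each round:

1. Both receive the same command. If $P$ selects $(p_0,p_1)$, then $Q$ selects $(\pi(p_0),\pi(p_1))$. Any command and any selection of $P$ can be produced by $\lceil\log_2|\Gamma|\rceil+2$ neutral accesses.
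2. The work exchange is crossed if and only if the work bits differ. In that case $\pi$ becomes $\pi\circ(p_0\ p_1)$, and otherwise it is unchanged.
3. The scratch exchange is crossed if and only if the scratch bits differ.

*Proof.* The caches are filled identically, so the assertions about their contents hold before the first round. Suppose they hold before some round.

During R1 and R2 the caches miss on the same accesses and evict the same blocks. A hit is on the same signal line in both, or on scratch lines in both, or on work lines related by $\pi$. This gives (1).

The selected lines hold the same two blocks, so Lemma 4.1 applies to R3. The lines evicted first hold the same block exactly when $\omega_P=\omega_Q$. Afterwards, line $p_{\omega_P}$ of $P$ agrees with line $\pi(p_{\omega_Q})$ of $Q$, and the other two selected lines agree as well. This gives (2).

Lemma 4.1 applies to R4 in the same way, giving (3). By Lemma 4.1(1), the new lines $y_0$ agree, and so do the new lines $y_1$. ∎

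## 5. From Computations to Differences in Misses

In this section we turn computations on permutations into pairs of cache algorithms. We first state what the construction achieves.

Let $m\ge2$. A *move* is a tuple $(i_0,i_1,j_0,j_1,\sigma)$, where $i_0<i_1$ and $j_0\ne j_1$ belong to $\{1,\dots,m\}$ and $\sigma\in\{0,1\}$. It is *enabled* at a permutation $\rho$ of $\{1,\dots,m\}$ if $\rho(i_0)=j_0$ and $\rho(i_1)=j_1$. It leads to $\rho\circ(i_0\ i_1)$ if $\sigma=1$, and to $\rho$ if $\sigma=0$.

The alphabet $\Sigma$ consists of all moves and a letter $\mathsf{skip}$, which is always enabled and has no effect. A word is *executable from $\rho$* if, starting at $\rho$, each of its letters is enabled in turn. Let $\chi$ be the word of moves $(i,i+1,i,i+1,0)$ for $i=1,\dots,m-1$. It is executable only from the identity, which it leaves unchanged.

An *instance* $(m,\mathcal A,\mathcal B)$ consists of $m$ and two deterministic finite automata over $\Sigma$, such that every word accepted by $\mathcal A$ begins and ends with $\chi$. A *witness* is a word that is accepted by both automata and executable from the identity. We write $|\mathcal A|$ for the number of states of $\mathcal A$.

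Given an instance and integers $k\ge0$ and $M\ge1$, put
$$
n=m+2k+4,\qquad h=\lceil\log_2(|\Sigma|+4)\rceil+6.
$$
A *burst* is a trace segment consisting of $M$ gaining accesses and at most $(k+1)h$ neutral ones. For $w\in\Sigma^*$, a *$w$-period* consists of $h(|w|+1)$ neutral accesses followed by $2^k$ bursts.

**Proposition 5.1.** In time polynomial in $n$, $M$, $|\mathcal A|$ and $|\mathcal B|$, one can construct an $(n,s)$-pair with $s=O(n^7M(|\mathcal A|+|\mathcal B|))$ and the following properties.

1. For all $l$,
$$
\Delta(l)\le2^{k+3}M\,(m^2+l/L),
$$
where $L$ is the length of a shortest witness, and $l/L=0$ if there is none.
2. If $w$ is accepted by $\mathcal A$ and executable from the identity, then some trace consists of $n$ neutral accesses followed by a $w$-period.
3. If $w$ is a witness, then for every $j$ some trace consists of $n$ neutral accesses followed by $j$ consecutive $w$-periods.

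The rest of this section proves the proposition.

### 5.1. The Checker and the Auditor

Call the work lines $1,\dots,m$ the *tape*, and divide the remaining $2k$ work lines into pairs $C_0,\dots,C_{k-1}$, called *cells*. The commands are
$$
\Gamma=\Sigma\cup\{\mathsf{claim},\mathsf{load},\mathsf{store},\mathsf{spend}\}.
$$
The command $\mathsf{spend}$ has duration $M$, and all others have duration $0$.

Algorithm $P$ runs a controller called the *checker*, and $Q$ starts with one called the *auditor*. Each keeps an automaton state $u$, a bit $z$, and a level $\lambda\in\{0,\dots,k\}$. The checker uses $\mathcal A$, extended by a rejecting sink $\bot$, and the auditor uses $\mathcal B$. At the start, $u$ is the initial state and $z=\lambda=0$.

In the rules below, $(p_0,p_1)$, $f$ and $g$ are the controller's own observations. We put $o=1$ if $p_0>p_1$ and $o=0$ otherwise. Work and scratch bits that a rule does not specify are $0$, and variables that it does not assign keep their values.

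**Rules of the checker.**

- On a move $(i_0,i_1,j_0,j_1,\sigma)$, use $\omega=o$ if both selected lines are on the tape. Always use $\mu=f$. If $(p_0,p_1)=(i_0,i_1)$, advance $u$ by the move. Otherwise set $u:=\bot$.
- On $\mathsf{skip}$, advance $u$ by $\mathsf{skip}$.
- On $\mathsf{claim}$, set $z:=1$ if $u$ is accepting and $z:=0$ otherwise. Set $\lambda:=k$ and return $u$ to the initial state.

**Rules of the auditor.**

- On a move $(i_0,i_1,j_0,j_1,\sigma)$, use $\omega=\sigma$ if $(p_0,p_1)=(j_0,j_1)$. Advance $u$ by the move. The round *fails* unless $(p_0,p_1)=(j_0,j_1)$, $f=0$ and $g=1$.
- On $\mathsf{skip}$, advance $u$ by $\mathsf{skip}$.
- On $\mathsf{claim}$, the round *fails* unless $u$ is accepting. In either case set $z:=0$ and $\lambda:=k$, and return $u$ to the initial state.

At the end of a failing round the auditor permanently becomes a checker, with $u=\bot$ and its current $z$ and $\lambda$. Thus at most one round fails. We call the rounds before it *audited*. If no round fails, all rounds are audited.

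**Rules shared by both.**

- On $\mathsf{load}$, if $\{p_0,p_1\}=C_i$, use $\omega=o$ and set $z:=o$ and $\lambda:=i$.
- On $\mathsf{store}$, if $\{p_0,p_1\}=C_i$ with $i<\lambda$, use $\omega=o\oplus z$.
- On $\mathsf{spend}$, use $\mu=z$ and then set $z:=0$.

Each controller has $O(n(|\mathcal A|+|\mathcal B|))$ states, and $|\Gamma|=O(n^4)$. The bound on $s$ follows from (4.1), and the tables can be written down in polynomial time.

A work bit can be $1$ only in a move round that selects two tape lines, or in a load or store round that selects a cell. By induction and Lemma 4.3, we obtain the following invariants on every trace.

- The permutation $\pi$ maps the tape to itself and each cell to itself.
- Its restriction $\rho$ to the tape changes only in move rounds. Its restrictions to the cells change only in load and store rounds.
- Both controllers have the same level $\lambda$.

Skip and claim rounds have gain $0$, because both of their exchanges are parallel. We call a claim *split* if it leaves $z_P\ne z_Q$.

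### 5.2. Moves and Claims

We first consider the audited rounds. Here the scratch exchange repays any miss that $P$ was spared in the work exchange.

**Lemma 5.2.** Every audited move round has gain $0$. If an audited claim is split, then the letters of $\Sigma$ issued since the previous claim, or since the start if there is none, form a witness.

*Proof.* In an audited move round we have $f_Q=0$, $\mu_Q=0$ and $g_Q=1$. By Lemma 4.1(4), the work exchange has gain $-f_P$.

If $f_P=0$, then $\mu_P=0$, so the scratch exchange is parallel and has gain $0$. If $f_P=1$, the scratch exchange is crossed. Then $g_Q=1$ forces $g_P=0$, and its gain is $1$. In both cases the total is $0$.

Now let $w$ be the word issued before an audited split claim. Since the claim does not fail, $\mathcal B$ accepts $w$. Since it sets $z_Q=0$, the checker is in an accepting state. Hence $\mathcal A$ accepts $w$, and $P$ selected $(i_0,i_1)$ in each move $(i_0,i_1,j_0,j_1,\sigma)$ of $w$.

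These moves were audited, so $Q$ selected $(j_0,j_1)$. By Lemma 4.3(1), each move was enabled at the current $\rho$. The work bits were $0$ and $\sigma$, so by Lemma 4.3(2) the round changed $\rho$ as the move prescribes. Thus $w$ is executable from some permutation. As $w$ begins with $\chi$, that permutation is the identity. ∎

After a failure, nothing constrains the trace. The next lemma shows that it can nevertheless achieve little.

**Lemma 5.3.** After the failing round, at most $\binom m2$ move rounds have a crossed work exchange, and all other move rounds have gain $0$. Moreover, at most $\binom m2+1$ claims after the failing round are split.

*Proof.* Both controllers are now checkers. Their work bits in a move round differ exactly when the selected lines are on the tape and $\rho$ reverses their order. The round then swaps the values of $\rho$ at an inverted pair of positions. Such a swap strictly decreases the number of inversions, so it happens at most $\binom m2$ times.

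In any other move round the work exchange is parallel, so $f_P=f_Q$. Then $\mu_P=\mu_Q$, and the whole round has gain $0$.

Consider two consecutive claims after the failing round, with no crossed work exchange in the move rounds between them. In this interval $\rho$ is constant, and both checkers start from the initial state of $\mathcal A$.

Suppose that the second claim is split. Then one checker is in an accepting state. The word it accepted begins with $\chi$, so it selected $(i,i+1)$ in a move round for every $i<m$. None of these work exchanges was crossed. Hence $\rho$ is increasing if this checker belongs to $P$, and $\rho^{-1}$ is increasing if it belongs to $Q$. In either case $\rho$ is the identity.

It follows that the test $(p_0,p_1)=(i_0,i_1)$ has the same outcome in both checkers throughout the interval. They therefore reach the same state $u$, a contradiction.

Thus, apart from the first claim after the failing round, each split claim requires a move round with a crossed work exchange since the previous claim. The bound follows. ∎

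### 5.3. The Counter

Put $\zeta=z_P\oplus z_Q$. Let $v_i=1$ if $\pi$ transposes the cell $C_i$, and $v_i=0$ otherwise. All these bits are initially $0$. When $C_i$ is selected, we have $o_P\oplus o_Q=v_i$. Lemma 4.3 therefore gives the following table.

| Round | Crossed exchange | Effect |
|---|---|---|
| $\mathsf{claim}$ | none | $\zeta:=1$ if split, otherwise $\zeta:=0$; $\lambda:=k$ |
| $\mathsf{load}$ on $C_i$ | work, iff $v_i=1$ | $\zeta:=v_i$, then $v_i:=0$; $\lambda:=i$ |
| $\mathsf{store}$ on $C_i$, $i<\lambda$ | work, iff $v_i\ne\zeta$ | $v_i:=\zeta$ |
| $\mathsf{spend}$ | scratch, iff $\zeta=1$ | $\zeta:=0$ |

All other load and store rounds have two parallel exchanges. No round outside the table changes $\zeta$, $\lambda$ or any $v_i$. This description holds both before and after a failure.

**Lemma 5.4.** Suppose that $K$ of the complete rounds of a trace are split claims. Then the absolute gains of its complete load, store and spend rounds sum to at most $(M+3)2^kK$.

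*Proof.* Call a claim a *reset at level $k$*, and call a load on $C_i$ a *reset at level $i$*. A reset is *live* if it leaves $\zeta=1$. Let $S_i$ be the number of live resets at levels $i$ or higher, so that $S_k=K$.

Before the first reset we have $\zeta=0$. From one reset to the next, or to the end of the trace, $\lambda$ is constant and $\zeta$ can only fall.

The bit $v_i$ can rise only in a store with $\zeta=1$ and $i<\lambda$. This requires the most recent reset to be live and at a level above $i$. Before the next reset, $v_i$ can fall again only in a store with $\zeta=0$, after which it cannot rise. Hence $v_i$ rises at most $S_{i+1}$ times in total, and it falls at most as often.

Every live reset at level $i$ is a fall of $v_i$. Therefore $S_i-S_{i+1}\le S_{i+1}$, and so $S_i\le2^{k-i}K$.

By the table, a work exchange in these rounds is crossed exactly when some $v_i$ changes. This happens at most $2\sum_{i<k}S_{i+1}\le2^{k+1}K$ times, each time with absolute gain at most $1$.

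A scratch exchange is crossed only in a spend with $\zeta=1$. This happens at most $S_0\le2^kK$ times, each time with absolute gain at most $M+1$. Adding the two contributions gives the bound. ∎

Conversely, one split claim suffices for $2^k$ bursts.

**Lemma 5.5.** If $\zeta=1$, $\lambda=k$ and all $v_i=0$, then the trace can be continued by load, store and spend rounds that form $2^k$ bursts and end with all $v_i=0$.

*Proof.* Define a sequence of rounds $\mathrm{Drain}(j)$ recursively:

1. Issue $\mathsf{store}$ on each of $C_0,\dots,C_{j-1}$.
2. Issue $\mathsf{spend}$.
3. For $i=0,\dots,j-1$, issue $\mathsf{load}$ on $C_i$, followed by $\mathrm{Drain}(i)$.

Suppose that it starts with $\zeta=1$, $\lambda=j$ and $v_0=\dots=v_{j-1}=0$. We show by induction that it contains $2^j$ spends, all with $\zeta=1$, and that it restores the values of all $v_i$.

The first step sets $v_0,\dots,v_{j-1}$ to $1$, and the second is a spend with $\zeta=1$. When iteration $i$ begins, $v_0,\dots,v_{i-1}$ have been cleared and $v_i=1$. The load clears $v_i$ and establishes the precondition of $\mathrm{Drain}(i)$. At the end all $j$ bits are clear, and there have been $1+\sum_{i<j}2^i=2^j$ spends.

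Now run $\mathrm{Drain}(k)$. Complete the scratch exchange of each spend as in Lemma 4.1(6), and every other exchange by two neutral accesses. Every round then has $h$ neutral accesses, and every spend has $M$ gaining accesses in addition.

The sequence ends with a spend and has at most $k$ other rounds in a row. Cutting it after each spend therefore yields $2^k$ bursts. ∎

### 5.4. Proof of Proposition 5.1

For (1), consider a trace of length $l$. Filling the caches has gain $0$. An unfinished last round has absolute gain at most $M+2$, by Lemma 4.1(3).

A move round has absolute gain at most $2$. By Lemmas 5.2 and 5.3, and allowing for the failing round, the absolute gains of the complete move rounds sum to at most $2\bigl(\binom m2+1\bigr)\le m^2$.

By Lemma 5.2, at most $l/L$ audited claims are split. Counting the failing round and applying Lemma 5.3 gives
$$
K\le l/L+\tbinom m2+2\le l/L+m^2.
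$$
With Lemma 5.4 we obtain
$$
\Delta(l)\le(M+2)+m^2+(M+3)2^k(m^2+l/L)\le2^{k+3}M(m^2+l/L),
$$
using $M+2+m^2\le(M+3)m^2$ and $M+3\le4M$.

For (2) and (3), call the situation between two rounds *clean* if $Q$ still runs the auditor, $\pi$ is the identity, and both automata are in their initial states. Accessing $n$ distinct blocks produces a clean situation.

From a clean situation, issue the letters of $w$ and then $\mathsf{claim}$. For each move, let $P$ select $(i_0,i_1)$. Complete the work exchange with both flags $0$. The scratch exchange is then parallel, and we complete it with both flags $1$. In skip and claim rounds, select any two work lines and complete both exchanges with fresh blocks. Each round takes $h$ neutral accesses.

By induction, $\rho$ follows the execution of $w$ from the identity. Hence $Q$ selects $(j_0,j_1)$ in each move, and no move round fails. Since $w$ ends with $\chi$, the final $\rho$ is the identity.

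Since $\mathcal A$ accepts $w$, the claim is split, whether or not it fails. Lemma 5.5 now completes a $w$-period, which proves (2).

If $w$ is a witness, the claim does not fail and the period ends in a clean situation. The construction can then be repeated, which proves (3). ∎

## 6. Proofs of the Main Results

### 6.1. The Pumping Bound

*Proof of Proposition 3.1.* We make the quotient of [1, Section 7] explicit as a weighted graph. A vertex records the two control states, the two sets of nonempty lines, and the partial matching between lines that hold the same block.

An access hits a matched pair of lines, hits an unmatched nonempty line of one cache, or misses in both. The vertex and the lines hit determine the next vertex and the gain, which we take as the weight of an edge. Each such edge can be realized from every pair of configurations that the vertex describes. The gains of traces of length $l$ are therefore exactly the weights of walks of length $l$ from the initial vertex.

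For fixed sets of nonempty lines, the number of vertices is at most
$$
s^2\sum_{d=0}^n\binom nd^2(n-d)!
\ \le\ s^2n!\sum_{d\ge0}\frac{n^d}{(d!)^2}
\ \le\ s^2n!\Bigl(\sum_{d\ge0}\frac{n^{d/2}}{d!}\Bigr)^2=N.
$$
These sets can only grow. Hence a simple cycle has at most $N$ edges, and a simple path has at most $(2n+1)N-1$ edges.

If some reachable simple cycle has nonzero weight, repeating it gives $\liminf\Delta(l)/l\ge1/N$. Otherwise, deleting cycles from a walk preserves its weight, so $\Delta(l)\le(2n+1)N-1$. The two cases follow from (2.1).

A nondeterministic machine can guess, edge by edge, a reachable closed walk of nonzero weight and at most exponential length. It stores only a constant number of vertices and binary counters. Savitch's theorem [9], that nondeterministic and deterministic polynomial space coincide, completes the proof. ∎

### 6.2. A Large Constant

*Proof of Theorem 3.3.* Choose $m\in\{2,3\}$ of the same parity as $n$, and put $k=(n-4-m)/2$ and $M=n^3$. Let $\mathcal A$ accept only $\chi$, and let $\mathcal B$ accept nothing. Proposition 5.1 gives a pair with polynomially many control states. There is no witness, so its leak ratio is bounded.

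Take the trace from Proposition 5.1(2) with $w=\chi$. Its length is at least $2^kM\ge2^{(n-7)/2}n^3\ge2^{n/2}$.

A prefix of length $l$ meets at most $l/M+1$ bursts. Since $h=O(1)$, it contains $O(n+l/n^2)$ neutral accesses, and all its other accesses are gaining. For $l\ge n^3$ and sufficiently large $n$, at most $l/n$ accesses are neutral. Hence $\Delta(l)\ge(1-1/n)l$, and (2.1) applies. ∎

### 6.3. A Small Slope

A *tape program* is a deterministic finite-state machine that operates on a permutation $\rho$ of $\{1,\dots,m\}$, initially the identity. Each non-halting state names two positions $i_0<i_1$. From the values $\rho(i_0),\rho(i_1)$, the program decides whether to swap them and which state to enter next. Each halting state accepts or rejects. We require that the program halts, and that $\rho$ is then the identity.

Each step is described by a move. We call the sequence of these moves the *transcript*.

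Call a sequence of moves *consistent* if it leads the program to an accepting state when each pair $(j_0,j_1)$ is taken as the values read, and each $i_0,i_1,\sigma$ is as the program prescribes. An automaton recognizes the consistent sequences using the states of the program and a sink. Induction on the steps gives:

> **(∗)** A sequence of moves is consistent and executable from the identity if and only if the program accepts and the sequence is its transcript.

*Proof of Theorem 3.2.* Put $m=n-4$, $k=0$ and $M=1$. We use the classical enumeration of permutations in lexicographic order [4].

The program finds the largest $i$ with $\rho(i)<\rho(i+1)$, and the largest $j>i$ with $\rho(j)>\rho(i)$. It swaps these two entries, reverses the entries after position $i$, and repeats. If there is no such $i$, it reverses all entries and accepts.

This needs only a constant number of indices, so it is a tape program with $m^{O(1)}$ states. It visits every permutation and returns to the identity. Its transcript therefore has at least $m!$ moves.

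For an integer $d\ge1$, let $\mathcal A$ accept the words
$$
\chi\ \mathsf{skip}^{a_1}\gamma_1\cdots\mathsf{skip}^{a_q}\gamma_q\ \chi
$$
in which $\gamma_1\cdots\gamma_q$ is consistent and every $a_i$ is a positive multiple of $d$. Let $\mathcal B$ accept the words in which every maximal run of $\mathsf{skip}$ has length divisible by $d+1$. These automata need $m^{O(1)}d$ and $d+2$ states, respectively.

By (∗), the witnesses are exactly the words of the displayed form in which $\gamma_1\cdots\gamma_q$ is the transcript and every $a_i$ is a positive multiple of $d(d+1)$. Hence a witness exists, and $L\ge d^2m!$.

The resulting pair has at most $n^bd$ control states, for an absolute constant $b$. Given $s\ge n^b$, choose $d=\lfloor s/n^b\rfloor\ge s/(2n^b)$. Since $m!\ge n!/n^4$, we have
$$
L\ge\frac{s^2\,n!}{4n^{2b+4}}.
$$
Proposition 5.1(3) and (2.1) show that the leak ratio is in $\Theta(l)$. Proposition 5.1(1) and (2.1) give
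$$
r_{P,Q}(l)\le16(m^2+l/L)+1\le16n^2+\frac{64\,n^{2b+4}}{s^2\,n!}\cdot l.
$$
The theorem follows with $c=2b+7$. ∎

### 6.4. Hardness

*Proof of Theorem 3.4.* Membership in PSPACE is part of Proposition 3.1. For hardness, fix a language in PSPACE and an input $x$.

In polynomial time we can construct a deterministic Turing machine that works on $p\ge1$ binary tape squares, initially all zero, where $p$ is polynomial in $|x|$. It has $x$ built into its control, always halts, clears its tape before halting, and accepts exactly if $x$ is in the language.

Put $m=2p$, and represent square $i$ by whether $\rho$ transposes $2i-1$ and $2i$. Including the head position in the state turns the machine into a tape program with a polynomial number $a$ of states. Its transcript has at most $a2^p$ moves.

Let $\mathcal A$ accept the words $\chi w'\chi$ with $w'$ consistent, and let $\mathcal B$ accept every word. By (∗), a witness exists exactly if $x$ is in the language.

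Let $k$ be least with $2^k\ge a2^p+2m$, so that a witness $w$ satisfies $|w|+1\le2^k$. This fixes $n$ and $h$. Put $M=(k+2)hn$. All parameters are polynomial in $|x|$, so Proposition 5.1 constructs a pair in polynomial time.

If $x$ is not in the language, then $\Delta$ is bounded, and the first alternative of the theorem holds.

If $x$ is in the language, there are traces with arbitrarily many $w$-periods. Each period has $G=2^kM$ gaining accesses, and its number of neutral accesses is at most
$$
h2^k+2^k(k+1)h=G/n.
$$
Hence $\liminf\Delta(l)/l\ge n/(n+1)>1-1/n$, and (2.1) gives the stated lower bound on the leak ratio.

Finally, the trace $t$ with $j$ periods satisfies $Q(t)\le n+jG/n$ and $P(t)=Q(t)+jG$. Therefore
$$
P(t)-n\,Q(t)=jG-(n-1)Q(t)\ge jG/n-n(n-1),
$$
which is unbounded. So the second alternative holds. As PSPACE is closed under complement, the theorem follows. ∎

## 7. Related Work

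The closest work is that of Cañones, Köpf and Reineke [1]. The model, the leak ratio, inequality (2.1) and the dichotomy are theirs, and Proposition 3.1 only adds a count to their pumping argument. They do not study the worst-case size of the constants or the complexity of deciding between the two cases, and we know of no earlier results on these questions. Their earlier paper [2] treats adversaries who probe the cache state.

Competitive analysis of caches goes back to Sleator and Tarjan [10]. Reineke and Grund [8] introduced relative competitiveness and computed it from a finite quotient of the product of two policies. Kahlen and Reineke [3] analyze specific policies for arbitrary associativity. Theorem 3.4 shows that, for general policies started from empty caches, even approximating the relative miss ratio is PSPACE-hard.

Monniaux and Touzeau [5] prove that deciding whether an access of a given program can hit, or can miss, is PSPACE-complete for FIFO, PLRU and NMRU. In their reductions the policy is fixed, and a control-flow graph names the blocks and restricts the traces. Our problem has no such graph: all traces count, and the algorithms cannot see the names of blocks.

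Address-oblivious caches resemble deterministic register automata. Murawski, Ramsay and Tzevelekos [6, 7] show that equivalence of such automata with filled, distinct registers is decidable in polynomial time, by exploiting the group structure of the correspondences between registers. They also show that inclusion of deterministic register automata is PSPACE-complete [6]. As we recall it, their hardness proof keeps a tape in the correspondence between the registers of two automata, and we credit that idea to them.

Their result does not directly give ours. An automaton can reject an unintended input, whereas a cache must serve it and the resulting misses count. In addition, changing the correspondence between two caches itself lets the trace create a difference in misses. The repayment, the sorting argument and the counter of Section 5 are what allow us to bound this difference on all traces and to obtain the gap in Theorem 3.4.

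## 8. Conclusions

For address-oblivious cache algorithms with at least polynomially many control states, the factorial slope that results from pumping is optimal up to a factor $e^{O(\sqrt n)}$. A bounded leak ratio can be exponentially large, and it is PSPACE-hard to distinguish it from one that grows at almost the maximal rate. We leave open whether, with polynomially many control states, a bounded leak ratio can reach $2^{\Omega(n\log n)}$.
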